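\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large Which Equilibrium Does Fictitious Play Find\\[3pt]
in von Neumann's Poker?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In von Neumann's poker model the caller has a continuum of optimal
strategies, all but one of them weakly dominated. We show that, with a
continuum of hands, fictitious play converges to a single equilibrium, and
that the choice depends on the order of the updates. Alternating updates
select the undominated strategy, with exploitability of order $1/n$.
Simultaneous updates select either that strategy or a dominated one given by
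a weighted arcsine law. The second case occurs, and its exploitability has
order $(\log n)/n$. Finite decks behave differently. For a pot-sized bet, the
calling strategy never converges with 100 hands, while with 102 hands and
simultaneous updates it converges to an explicit dominated strategy.
\end{abstract}

\section{Introduction}

Equilibria of poker games are usually computed by iterative methods, and the
guarantees for these methods concern exploitability. A small exploitability
does not tell us which equilibrium has been found, or whether the strategies
settle down at all. The distinction matters, since optimal strategies differ
in how much they win from an opponent's mistakes.

A classical example is the asymmetric poker model of von Neumann and
Morgenstern \cite{NM}. The bettor has one optimal strategy. The caller is
indifferent with all her middle hands, and has many. Her undominated choice is
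to call exactly when her hand exceeds a threshold $m$. Schulze \cite{S} ran
Fictitious Play (FP) on this game with 100 hands and reported that the calling
strategy keeps drifting among dominated equilibria. He added trembles to
remove the drift. He also reported that his algorithms were much faster when
the players updated in turn.

In this paper we ask which equilibrium FP selects when there are no trembles.
For the continuous game, with ante $A$ and bet $B$, we find the following. The
results are global, under mild conditions on the start given in
Definition~\ref{def}.
\begin{itemize}
\item There is no drift. Both strategies converge, for either order of updates.
\item Alternating updates select the undominated equilibrium. The
exploitability after $n$ steps is asymptotic to a constant times $1/n$.
\item With simultaneous updates, the limiting probability $c_\infty(y)$ of
calling with hand $y$ is either the undominated strategy or satisfies
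$$
c_\infty'(y)\ \propto\ q(y)\Big(h-\int_m^y(x-m)q(x)\,dx\Big)^{-1/2}
$$
for some $h>0$, where $q(y)$ is the total number of times the bettor bets hand
$y$, including the weight of the start. In the second case the exploitability
is asymptotic to an explicit constant times $(\log n)/n$. The second case is
impossible if the start gives every middle hand a count greater than
$2+B/(2A)$, and this number is sharp.
\end{itemize}
For the discrete game with a pot-sized bet, we prove that the drift seen in
\cite{S} lasts forever when the number of hands is $1$ modulo $9$. When it is
$3$ modulo $9$, simultaneous FP converges to the strategy that calls equally
often with all middle hands.

FP is due to Brown \cite{B}. Its exploitability tends to zero in finite
zero-sum games \cite{R} and in continuous ones \cite{D}. The closest work on
the strategies themselves is by Moon \cite{M}, who rules out convergence to a
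point when a player's optimal strategies are all fully mixed, form a set of
positive measure, and do not include the start. The games considered here do
not meet these hypotheses. Leal \cite{L} compares numerically the equilibria
selected by several solvers in small games, and finite-deck versions of the
model are solved in \cite{KTZ}. We know of no earlier theorem identifying the
limit of FP in this model, or its rate of convergence.

Our analysis reduces FP to a slowly varying oscillator, to which we apply the
method of averaging \cite{SVM}. The idea that simultaneous updates add energy
to such a system, while alternating ones nearly conserve it, comes from work
on gradient and mirror descent \cite{BGP,WTP}. It does not carry over to FP in
general: Lazarsfeld et al.\ \cite{LPSS} show that alternating FP can have
regret $\Omega(\sqrt n)$ in Matching Pennies. Fast rates for methods of this
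kind are known under curvature assumptions \cite{ALLW}. Here the caller's
equilibrium payoff is flat on an interval, and at one equilibrium the bettor's
is flat there too. Most of our work goes into showing that FP stays away from
that equilibrium.

In the next section we describe the game and the algorithm. In section 3 we
prove convergence in the continuous game and identify the limit. In section 4
we construct runs with dominated limits, and in section 5 we turn to finite
decks. The final section is a summary.

\section{The Game and the Algorithm}

\subsection{The asymmetric game}

Each player antes $A>0$. Players 1 and 2 privately receive independent uniform
hands $x,y\in[0,1]$. Player 1 bets $B>0$ with probability $p(x)$ and otherwise
checks. Facing a bet, player 2 calls with probability $c(y)$ and otherwise
folds. After a check or a call, the higher hand wins. We measure payoffs in
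units of $2(A+B)$ and put
$$
\beta=\frac{B}{2(A+B)},\quad a=1-2\beta,\quad \lambda=\frac{1-\beta}{a},\quad
\kappa=a\lambda^2+\frac\beta2=1+\frac{B}{4A},
$$
$$
m=\frac{3AB+B^2}{4A^2+5AB+B^2},\quad x_1=1-\lambda(1-m),\quad
x_2=\frac{1+m}2,\quad I=[x_1,x_2].
$$
Then $0<x_1<m<x_2<1$ and $(1-\beta)x_1=\beta(1-x_2)$.

The \emph{threshold} $\theta$ is the strategy of calling when $y>\theta$.
Always checking earns zero, so player 1's payoff against $\theta$ is
$u(p,\theta)=\int_0^1pf_\theta\,dx$, where the gain from betting hand $x$ is
\begin{align}
f_\theta(x)&=\beta(2x-1-\theta)+(\theta-x)_+\nonumber\\
&=\max\{a(x_1-x)+(1-\beta)(\theta-m),\ 2\beta(x-x_2)-\beta(\theta-m)\}.\label{f}
\end{align}
The first entry is the maximum when $x\le\theta$. This function is bounded by
$1$, and is convex and $1$-Lipschitz in each variable. Player 2's gain from
calling with hand $y$ is
$$
g_p(y)=\partial_\theta u(p,y)=\int_0^yp-\beta\int_0^1p.
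$$
We extend $u$ and $g$ linearly in $p$. A nondecreasing $c$ is the distribution
function of a mixture of thresholds, and we identify the two.

Let $p^*$ bet exactly the hands outside $I$. Then
$g_{p^*}(y)=(y-x_2)_+-(x_1-y)_+$, so
\begin{equation}\label{ustar}
u(p^*,\theta)=u(p^*,m)+\tfrac12\operatorname{dist}(\theta,I)^2 .
\end{equation}
Also $f_m$ is positive outside $I$ and negative inside. Hence $(p^*,m)$ is an
equilibrium and $p^*$ is player 1's only optimal strategy. By (\ref f) and
(\ref{ustar}), a mixture of thresholds is optimal exactly when it is supported
on $I$ and has mean $m$. By Jensen's inequality, the threshold $m$ weakly
dominates all the other such mixtures. Against any of them the gain from
betting is convex, vanishes at $x_1$ and $x_2$, and has derivative $c-a$. It
is therefore negative inside $I$, except against the \emph{flat strategy},
which has $c=a$ there. The flat strategy mixes the thresholds $x_1$ and $x_2$.

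\subsection{Fictitious Play}

Each player acts at most once, so the algorithm of \cite{S} and the
extensive-form FP of \cite{HLS} both reduce to ordinary FP. We write it in
terms of counts. If $(p_n,c_n)$ are the average strategies, let $q_n=np_n$ and
let $\nu_n$ be $n$ times the threshold distribution of $c_n$. Put
$$
F_n=\int f_\theta\,d\nu_n(\theta),\qquad G_n=g_{q_n}.
$$

\begin{definition}\label{def}
A \emph{start} consists of a time $n_0\ge1$, a nondecreasing $c_{n_0}$, and a
$p_{n_0}$ of bounded variation with $\inf p_{n_0}>0$. The best decisions at
time $n$ are $d_n=\one\{F_n>0\}$ and the unique zero $\theta_n$ of $G_n$. FP
is the process
$$
q_{n+1}=q_n+d_n,\qquad \nu_{n+1}=\nu_n+[\theta_{n+\chi}],
$$
where $[\theta]$ is a unit mass at $\theta$. The updates are
\emph{simultaneous} if $\chi=0$ and \emph{alternating} if $\chi=1$.
\end{definition}

The uniform start $p_1=c_1=1/2$ is an example. Letting player 2 update first
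gives the alternating process with a shifted index. Since $F_n$ is convex, the
hands checked by $d_n$ form a closed interval, possibly empty. The total
exploitability is
$$
v_n=\max_pu(p,c_n)-\min_\theta u(p_n,\theta).
$$

\section{Convergence in the Continuous Game}

We first establish an energy inequality. We then use it to confine the
thresholds $\theta_n$ to a compact subset of $(x_1,x_2)$. Once they are
confined the process is essentially two-dimensional, and we can find its
limit.

We write $\Delta b_n=b_{n+1}-b_n$. The positive constants $C$ and $\gamma$ may
change from line to line and may depend on the run, but not on time. Estimates
are asserted for all sufficiently large times. We use the quantities
\begin{gather*}
\rho_n=\|d_n-p^*\|_1,\qquad e_n=\operatorname{dist}(\theta_n,I),\qquad
\varphi_n=m-\theta_n,\\
Q_n=\int(\theta-m)\,d\nu_n,\qquad \delta_n=Q_n/n,\qquad
S_n=G_n(m),\qquad \sigma_n=g_{d_n}(m).
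\end{gather*}
Thus $\Delta Q_n=-\varphi_{n+\chi}$, $\Delta S_n=\sigma_n$ and
$|\sigma_n|\le\rho_n$.

\subsection{An energy inequality}

The first assertion below is essentially Danskin's theorem \cite{D}. To cover
our starts and both orders, we include a proof by the envelope argument of
\cite{H,HS}.

\begin{lemma}\label{soft}
We have $v_n\to0$, $p_n\to p^*$ in $L^1$, and $\delta_n\to0$. Either
$\rho_n\to0$, or both $x_1$ and $x_2$ are limit points of $(\theta_n)$.
\end{lemma}

\begin{proof}
The indicators of complements of intervals form a compact subset of $L^1$, and
$u$ is continuous. Any sequence of times has a subsequence along which the
empirical distributions of $(k/n,d_k)_{k\le n}$ and $(k/n,\theta_k)_{k\le n}$
converge weakly, say to $dt\,\mu^1_t$ and $dt\,\mu^2_t$. The cumulative
payoffs at time $tn$, divided by $n$, converge uniformly to
$$
U^1(t,d)=\int_0^tu(d,\mu^2_s)\,ds,\qquad
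U^2(t,\theta)=\int_0^tu(\mu^1_s,\theta)\,ds .
$$
So for almost every $t$, the measure $\mu^1_t$ is carried by the maximizers of
$U^1(t,\cdot)$ and $\mu^2_t$ by the minimizers of $U^2(t,\cdot)$. By
equicontinuity, for almost every $t$ these integrals can be differentiated for
all $d$ and $\theta$ at once. The Lipschitz functions $\max_dU^1$ and
$\min_\theta U^2$ then both have derivative $u(\mu^1_t,\mu^2_t)$ almost
everywhere. They agree at $t=0$, hence at $t=1$, and so $v_n\to0$.

It follows that $\int|p_n-p^*||f_m|\to0$ and that every weak limit point of
$\nu_n/n$ is optimal. This gives $p_n\to p^*$ and $\delta_n\to0$. If the flat
strategy is a limit point, then $(\theta_n)$ accumulates at $x_1$ and $x_2$.
If not, every uniform limit point of $F_n/n$ is negative inside $I$ and
positive outside, so $\rho_n\to0$.
\end{proof}

The \emph{energy} is $H_n=K_n+W_n$, where
$$
K_n=\int(d_n-p^*)F_n,\qquad
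W_n=u(q_n,m)-u(q_n,\theta_n)=\int_m^{\theta_n}(y-m)q_n(y)\,dy .
$$
Both terms are nonnegative, and $W_n\le\varphi_nS_n$. We also put
$$
L_n=u(p^*-d_n,m)=\int|d_n-p^*||f_m|\ \ge\ \gamma\rho_n^2,
$$
where the inequality holds because
$|f_m(x)|\ge\gamma\operatorname{dist}(x,\{x_1,x_2\})$.

\begin{lemma}\label{energy}
If $\sum\rho_n<\infty$, then $H_n$ is bounded. In all cases, for $j<n$,
\begin{equation}\label{en}
H_n-H_j+\gamma\sum_{k=j}^{n-1}(\rho_k^2+e_k^2)\le
C+C\sum_{k=j}^{n-1}|\Delta\theta_k|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\pi_k(\theta)=u(d_k-p^*,\theta)$ is bounded by $1$ and is
$\rho_k$-Lipschitz. The optimality of $d_k$ and $\theta_k$, together with
(\ref{ustar}), gives
$$
\Delta K_k\le\pi_{k+1}(\theta_{k+\chi}),\qquad
\Delta W_k\le u(d_k,m)-u(d_k,\theta_{k+1})
=-\pi_k(\theta_{k+1})-L_k-\tfrac12e_{k+1}^2 .
$$
Hence
$$
\Delta H_k\le\Delta\big(\pi_k(\theta_k)\big)
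+(\rho_k+\rho_{k+1})|\Delta\theta_k|-L_k-\tfrac12e_{k+1}^2 .
$$
Summing gives the first claim, and Young's inequality then gives (\ref{en}).
\end{proof}

\subsection{Confinement of the thresholds}

Let $q=\lim q_n$, with values in $(0,\infty]$. The next lemma shows that
player 1's deviations pile up near both ends of $I$. This makes it hard for
the threshold to get there.

\begin{lemma}\label{walls}
Suppose $\sum\rho_n=\infty$. Then $\theta_n>x_1$ for all large $n$, and
$q=\infty$ outside $(x_1,x_2)$. For every $y_0\in(x_1,x_2)$ and $R>0$ there is
a compact $J\subset(x_1,x_2)$ such that, for large $n$, each of the conditions
$|G_n(y_0)|\le R$ and $W_n\le R$ implies $\theta_n\in J$.
\end{lemma}

\begin{proof}
By (\ref f), the hands checked by $d_n$ lie in
\begin{equation}\label{box}
[x_1+\lambda\delta_n,\ x_2+\delta_n/2].
\end{equation}
Let $\alpha_n$ and $\omega_n$ be the lengths of the longest initial and final
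segments of $I$ on which $d_n=1$. Let $\alpha'_n$ and $\omega'_n$ be the
measures of the checked hands below $x_1$ and above $x_2$. Since
$\delta_n\to0$, (\ref{box}) gives
$$
\alpha_n'\le\lambda(\delta_n)_-\le2\lambda\omega_n,\qquad
\omega_n'\le(\delta_n)_+/2\le\alpha_n/2 .
$$
So $\rho_n\le C(\alpha_n+\omega_n)$. Moreover
$g_{d_n}(x_1)\le\beta\omega'_n-\beta\int_Id_n\le-\gamma\rho_n$. Thus
$G_n(x_1)\to-\infty$, which is the first claim.

We show next that both $\sum\alpha_n$ and $\sum\omega_n$ diverge. At least one
does. If the other converges, then for large $n$ the two segments are
disjoint, and for $y\in I$
$$
g_{d_n}(y)=\big[\min(\alpha_n,y-x_1)-\beta\alpha_n\big]
+\big[(1-\beta)\omega_n-\min(\omega_n,x_2-y)\big]
-(1-\beta)\alpha_n'+\beta\omega_n' .
$$
Let $\bar y=x_1+\beta(x_2-x_1)$. Suppose $\sum\omega_n<\infty$. Choose
$y\in(x_1,m)$ if $\rho_n\to0$, and $y\in(\bar y,x_2)$ otherwise. In both cases
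$g_{d_n}(y)\ge\gamma\alpha_n-C\omega_n$. So $G_n(y)\to\infty$ and eventually
$\theta_n<y$, contradicting Lemma~\ref{soft}. Suppose instead
$\sum\alpha_n<\infty$. Choose $y\in(m,x_2)$ if $\rho_n\to0$, and
$y\in(x_1,\bar y)$ otherwise. Then $g_{d_n}(y)\le C\alpha_n-\gamma\omega_n$, so
eventually $\theta_n>y$, which again contradicts Lemma~\ref{soft}.

Hence $x_1$ and $x_2$ are bet infinitely often, as is every hand outside $I$
by (\ref{box}). Also $\int_{x_1}^yq=\int_y^{x_2}q=\infty$ for all
$y\in(x_1,x_2)$. The last claim follows by monotone convergence from
$G_n(y_0)=\int_{\theta_n}^{y_0}q_n$ and the integral formula for $W_n$.
\end{proof}

To measure the distance from the flat strategy we use the hand
$z=(1+x_1)/2\in(x_1,x_2)$. By (\ref f),
\begin{equation}\label{z}
f_\theta(z)=\max\{(1-\beta)(\theta-x_2),\ \beta(x_1-\theta)\},
\end{equation}
so betting $z$ is a mistake exactly when $x_1<\theta<x_2$.

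\begin{lemma}\label{depth}
Suppose $\sum\rho_n=\infty$. For a suitable constant $C_0$, the numbers
$D_n=C_0-F_n(z)$ satisfy $1\le D_n\le Cn$, $|\Delta D_n|\le1$ and
$\|\Delta d_n\|_1\le C/D_n$. For each compact $J\subset(x_1,x_2)$ there is
$\gamma_J>0$ with
\begin{equation}\label{Dstep}
\Delta D_n\ge\gamma_J\one\{\theta_{n+\chi}\in J\}-CD_n/n .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref z) and Lemma~\ref{walls}, at late times only thresholds above $x_2$
can increase $F_n(z)$. Consider a late maximal run of times $n<k\le n'$ with
$\theta_k>x_2$. During it $Q$ grows at a rate of at least $x_2-m$. As
$\delta_k\to0$, the run is finite and $n'-n=o(n)$.

For $y\ge x_2$, (\ref{box}) gives
$g_{d_k}(y)\ge\beta(y-x_2)-\lambda(\delta_k)_-$. Consequently
$\theta_{k+1}\le\max\{\theta_k,\,x_2+C(\delta_k)_-\}$. Since $Q_k\ge Q_n-1$
throughout the run,
\begin{equation}\label{over}
e_k\le C(|Q_n|+1)/n\qquad(n<k\le n').
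\end{equation}

At the beginning of the run $g_{d_n}(x_2)<0$, which forces
$\int_Id_n<\alpha_n'\le\lambda(\delta_n)_-$. So $Q_n<0$, and the checked
interval covers all but $o(1)$ of $I$. In particular $F_n((z+x_2)/2)\le0$.
Only finitely many thresholds lie below $x_1$, so at all times
\begin{equation}\label{Fx1}
F_n(x_1)=(1-\beta)Q_n+O(1).
\end{equation}
Convexity now gives $F_n(z)\le C-\gamma|Q_n|$. By (\ref{over}), the run adds
only $o(|Q_n|+1)$ to this value. Hence $F_k(z)\le C-\gamma|Q_n|$ for
$n\le k\le n'+1$, with new constants.

It follows that $F_k(z)$ is bounded above for all $k$. For $C_0$ large we get
$D_k\ge1$, and (\ref{over}) gives $e_k\le CD_k/k$. The bounds $D_n\le Cn$ and
$|\Delta D_n|\le1$ follow from $|f_\theta|\le1$, and (\ref z) then yields
(\ref{Dstep}). Finally, $d_n$ and $d_{n+1}$ differ only on $\{|F_n|\le1\}$. If
$F_n(z)\le-2$, convexity gives $|F_n'|\ge|F_n(z)|-1$ on this set, so its
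measure is at most $C/D_n$. Otherwise that bound is trivial.
\end{proof}

\begin{theorem}\label{confine}
For every start and either order of updates, $H_n$ is bounded, and $\theta_n$
eventually stays in a compact subset of $(x_1,x_2)$.
\end{theorem}

\begin{proof}
If $\sum\rho_n<\infty$, then $G_n$ converges uniformly on $I$ to a strictly
increasing function. This function vanishes at $m$ because $\delta_n\to0$. So
$\theta_n\to m$, and Lemma~\ref{energy} bounds $H_n$. Assume from now on that
$\sum\rho_n=\infty$. By Lemma~\ref{walls} it is enough to bound $H_n$.

\emph{Step 1: the movement of the threshold.}
Fix a large integer $M$. Call a hand \emph{light} at time $k$ if at most $M$
of the decisions $d_{n_0},\dots,d_{k-1}$ bet it. Let $s_k$ be the measure of
the light hands that $d_k$ bets, so that $\sum s_k\le M+1$. Let $T_k$ be the
closed interval between $\theta_k$ and $\theta_{k+1}$. We have
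$$
\int_{T_k}q_{k+1}=|G_{k+1}(\theta_k)|=|g_{d_k}(\theta_k)|\le\rho_k+e_k .
$$
So if $d_k$ checks no light hand in $T_k$, then
$|\Delta\theta_k|\le(\rho_k+e_k)/M+s_k$.

The sets of light hands are compact and decreasing. Unless they are eventually
empty, some hand $y_0$ is always light. It is checked at all late times, and
lies in $(x_1,x_2)$ by Lemma~\ref{walls}. Put $Y_k=G_k(y_0)$ and
$\tau_k=\Delta Y_k$, so $|\tau_k|\le\rho_k\le1$. Suppose $d_k$ checks a light
hand $y\in T_k$. It then checks all hands between $y$ and $y_0$, so
$g_{d_k}(y)=\tau_k$. Since $G_k(y)G_{k+1}(y)\le0$,
$$
|\tau_k|=|G_k(y)|+|G_{k+1}(y)|\ge|\Delta\theta_k|\inf q_{n_0}.
$$
A hand between $y$ and $y_0$ is bet only when one of these two is. So
$q_k\le n_0+2M$ between them, and $|Y_k|\le R:=n_0+2M+1$. In all cases,
therefore,
\begin{equation}\label{move}
|\Delta\theta_k|^2\le4M^{-2}(\rho_k^2+e_k^2)+2s_k+C\tau_k^2\one\{|Y_k|\le R\},
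\end{equation}
where the last term is absent if there is no $y_0$. We fix $M$ so large that
the first term can be absorbed on the left of (\ref{en}).

\emph{Step 2: a logarithmic bound.}
Given $\eta>0$, choose a compactly supported Lipschitz function $\psi$ with
$\psi'=1$ on $[-R-1,R+1]$ and $\psi'\ge-\eta$ everywhere. Then
$$
\tau_k^2\one\{|Y_k|\le R\}\le\eta\rho_k^2+\tau_k\,\Delta\psi(Y_k).
$$
We fix $\eta$ so small that this first term can be absorbed too. By
Lemma~\ref{walls}, $\psi(Y_k)\ne0$ implies that $\theta_k$ lies in a fixed
compact $J\subset(x_1,x_2)$. By Lemma~\ref{depth},
$|\tau_k-\tau_{k-1}|\le C/D_k$. Summation by parts gives
$$
\sum_{k=j}^{n-1}\tau_k\,\Delta\psi(Y_k)\le
C+C\sum_{k=j}^{n-1}\frac{\one\{\theta_k\in J\}}{D_k}
\le C+C_*\log\frac{D_n}{D_j}+C\log\frac nj
$$
for some $C_*>0$. The last step uses
$\Delta\log D_k\ge\gamma\one\{\theta_{k+\chi}\in J\}/D_k-C/k$, which follows
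from (\ref{Dstep}). If there is no $y_0$, we use the same upper bound with $J$
empty.

Define $X_n=H_n+C_*\log(n/D_n)$, so that $X_n\ge H_n-C$. Combining these
estimates with (\ref{en}) and (\ref{move}), we find constants
$\gamma_1,C_1>0$ such that
\begin{equation}\label{X}
X_n-X_j+\gamma_1\sum_{k=j}^{n-1}\rho_k^2\le C_1\Big(1+\log\frac nj\Big)
\end{equation}
for all large $j<n$. In particular $H_n+\sum_{k<n}\rho_k^2=O(\log n)$. A
decision that bets a hand in a small fixed neighborhood of $m$ has
$\rho_k\ge\gamma$. Thus $q_n=O(\log n)$ on that neighborhood, and
$|S_n|\le C\log n+CW_n=O(\log n)$.

\emph{Step 3: removing the logarithm.}
We claim that $X_{2n}\le\max(X_n,C)$ for large $n$. Together with (\ref X),
this bounds $X_n$ and proves the theorem. If
$\gamma_1\sum_{k=n}^{2n-1}\rho_k^2\ge2C_1$, then (\ref X) gives
$X_{2n}\le X_n$. So suppose the sum is smaller.

When $\rho_k$ is small, $F_k$ has zeros within $\rho_k$ of $x_1$ and of $x_2$.
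As $F_k$ is $k$-Lipschitz, this and (\ref{Fx1}) give
$$
K_k\le Ck\rho_k^2,\qquad |Q_k|\le C(k\rho_k+1).
$$
When $\rho_k$ is not small these bounds are trivial. Summing over
$n\le k<2n$, we obtain $\sum K_k=O(n)$ and $\sum Q_k^2=O(n^2)$. Since
$|\Delta Q_k|\le1$, the latter implies $Q_k=O(n^{2/3})$ on $[n,2n]$. Now sum
the identity
$$
\varphi_{k+\chi}S_{k+\chi}=Q_{k+1-\chi}\,\sigma_k-\Delta(Q_kS_k).
$$
The first terms on the right contribute $O(n)$, and the boundary terms are
$O(n^{2/3}\log n)$. As $0\le W_k\le\varphi_kS_k$, we conclude that
$\sum_{n<k<2n}H_k=O(n)$.

At least half of these times $k$ therefore have $H_k\le C$. By
Lemma~\ref{walls}, their thresholds lie in a compact subset of $(x_1,x_2)$
that does not depend on $n$. Iterating (\ref{Dstep}) up to the last such time
$k$ gives $D_k\ge\gamma n$. Hence $X_k\le C$, and (\ref X) gives
$X_{2n}\le C$.
\end{proof}

\subsection{The limit}

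We can now prove the main result.

\begin{theorem}\label{main}
For every start and either order of updates, $q$ is finite on $(x_1,x_2)$, and
$(p_n,c_n)$ converges in $L^1$ to an equilibrium $(p^*,c_\infty)$. The energy
$H_n$ tends to a limit $h\ge0$. If $h=0$, then $\theta_n\to m$ and $c_\infty$
is the threshold $m$. If $h>0$, then $c_\infty$ is the distribution function
with density proportional to
\begin{equation}\label{law}
\frac{q(y)}{\sqrt{h-V(y)}}\,\one\{V(y)<h\},\qquad V(y)=\int_m^y(x-m)q(x)\,dx,
\end{equation}
and its support is a compact subinterval of $(x_1,x_2)$. Moreover:
\begin{enumerate}
\item[(i)] With alternating updates, $h=0$ and $nv_n$ has a finite positive
limit.
\item[(ii)] With simultaneous updates,
\begin{gather}
\lim_{n\to\infty}\frac{nv_n}{\log n}=\kappa\int(y-m)^2\,dc_\infty(y),\label{rate}\\
\int(y-m)\Big(\int_m^y(q(x)-2\kappa)\,dx\Big)dc_\infty(y)=0.\label{balance}
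\end{gather}
In particular, $h=0$ if $n_0p_{n_0}>2\kappa=2+B/(2A)$ throughout $(x_1,x_2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to an oscillator.}
Let $J\subset(x_1,x_2)$ be a compact interval containing $m$ and all late
thresholds. By Lemma~\ref{soft}, $\rho_n\to0$. So $d_n$ checks an interval
$[l_n,r_n]$ with $l_n\to x_1$ and $r_n\to x_2$, and $q_n$ eventually equals
$q$ on each compact subset of $(x_1,x_2)$. By (\ref f),
$$
F_n(x)=\begin{cases}
an(x_1-x)+(1-\beta)Q_n+b(x)&\text{to the left of }J,\\
2\beta n(x-x_2)-\beta Q_n+b(x)&\text{to the right of }J,
\end{cases}
$$
where $b$ is a fixed Lipschitz function coming from the start and the early
thresholds. Therefore
$$
l_n-x_1=\lambda\delta_n+\frac{b(l_n)}{an},\qquad
r_n-x_2=\frac{\delta_n}2-\frac{b(r_n)}{2\beta n}.
$$
The slopes of $F_n$ in the two regions are $-an+O(1)$ and $2\beta n+O(1)$. So
$\Delta l_n$ and $\Delta r_n$ are $O(1/n)$, and $K_n=nL_n+O(\rho_n^2)$, where
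$L_n=\frac a2(l_n-x_1)^2+\beta(r_n-x_2)^2$. Since $K_n$ is bounded,
$\rho_n=O(n^{-1/2})$. From $\sigma_n=(1-\beta)(l_n-x_1)+\beta(r_n-x_2)$ we get
\begin{equation}\label{L}
n\sigma_n=\kappa Q_n+\lambda b(l_n)-\tfrac12b(r_n),\qquad
L_n=\frac{\sigma_n^2}{2\kappa}+O(n^{-3/2}).
\end{equation}

Extend $q|_J$ to the real line by a positive constant. Define $\varphi$ by
$\int_{m-\varphi(s)}^mq=s$, and let $\Phi(s)=\int_0^s\varphi$. The function
$\varphi$ is increasing and bi-Lipschitz, and $\varphi'=1/q(m-\varphi)$ has
bounded variation. For large $n$ we have $\varphi_n=\varphi(S_n)$ and
$W_n=V(\theta_n)=\Phi(S_n)$. By (\ref L),
\begin{equation}\label{osc}
\Delta S_n=\sigma_n,\qquad
\Delta(n\sigma_n)=-\kappa\varphi(S_{n+\chi})+O(1/n).
\end{equation}
In particular $\Delta\sigma_n=-\kappa\varphi_n/n+O(n^{-3/2})$. Put
$$
\xi_n=\sqrt n\,\sigma_n,\qquad E_n=\frac{\xi_n^2}{2\kappa}+\Phi(S_n)=H_n+o(1).
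$$

\emph{Step 2: the energy balance.}
Write $\simeq$ between two sequences whose difference has a convergent sum.
From (\ref{osc}),
\begin{equation}\label{kin}
\Delta\frac{\xi_n^2}{2\kappa}
=\frac{(\sigma_n+\sigma_{n+1})\Delta(n\sigma_n)-\sigma_n\sigma_{n+1}}{2\kappa}
\simeq-\varphi_{n+\chi}\frac{\sigma_n+\sigma_{n+1}}2-\frac{\sigma_n^2}{2\kappa}.
\end{equation}
We also have
\begin{equation}\label{pot}
\Delta\Phi(S_n)\simeq\sigma_n\frac{\varphi_n+\varphi_{n+1}}2 .
\end{equation}
Indeed, the error in this trapezoid rule is at most
$\sigma_n^2|\Delta\psi(S_n)|$, where $\psi(s)$ is now the variation of
$\varphi'$ on $(-\infty,s]$. As $\psi$ is bounded and nondecreasing, summation
by parts over $[n,2n]$ gives
$\sum|\sigma_k||\Delta\psi(S_k)|=\sum\sigma_k\Delta\psi(S_k)=O(1)$. The errors
on $[n,2n]$ thus total $O(n^{-1/2})$, which is summable over dyadic $n$.

Add (\ref{kin}) and (\ref{pot}). For $\chi=1$, the terms containing $\varphi$
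sum to $-\frac12\Delta(\sigma_n\varphi_n)\simeq0$. For $\chi=0$ there is the
additional term
\begin{equation}\label{extra}
\frac{\sigma_n+\sigma_{n+1}}2\,\Delta\varphi_n
=\Delta(\sigma_n\varphi_n)-\frac{\varphi_n+\varphi_{n+1}}2\,\Delta\sigma_n
\simeq\frac{\kappa\varphi_n^2}n .
\end{equation}
Thus
\begin{equation}\label{drift}
\Delta E_n\simeq\frac{\Psi_0(S_n,\xi_n)}n,\qquad
\Psi_0(s,\xi)=(1-\chi)\kappa\varphi(s)^2-\frac{\xi^2}{2\kappa}.
\end{equation}

\emph{Step 3: averaging.}
Consider the system $\dot s=\xi$, $\dot\xi=-\kappa\varphi(s)$. Each level set
$\xi^2/(2\kappa)+\Phi(s)=E>0$ is a periodic orbit. Its period $T(E)$ and its
time averages $\langle\cdot\rangle_E$ depend continuously on $E$. By
(\ref{osc}), for $n\le k\le n+C\sqrt n$ the pair $(S_k,\xi_k)$ follows Euler's
scheme for this Lipschitz system, with step $n^{-1/2}$ and error $O(1/n)$ per
step. By Gronwall's inequality it stays within $O(n^{-1/2})$ of the exact
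solution. So over a \emph{block} of $\ell=\lfloor T(E_n)\sqrt n\rfloor$ steps,
every locally Lipschitz $\Psi$ satisfies
\begin{equation}\label{avg}
\frac1\ell\sum_{k=n}^{n+\ell-1}\Psi(S_k,\xi_k)=\langle\Psi\rangle_{E_n}+O(n^{-1/2}),
\end{equation}
uniformly for $E_n$ in a compact subset of $(0,\infty)$.

Let $\Gamma(E)=\langle\Psi_0\rangle_E$. By (\ref{drift}) there is a sequence
$\tilde E_n=E_n+o(1)$ whose increments are exactly $\Psi_0(S_n,\xi_n)/n$. It
varies by $O(n^{-1/2})$ within a block, and
\begin{equation}\label{block}
\tilde E_{n+\ell}-\tilde E_n=\frac\ell n\,\Gamma(E_n)+O(\ell n^{-3/2}).
\end{equation}
The errors here are summable over disjoint blocks.

Suppose $\liminf E_n<\limsup E_n$. By continuity there is a nondegenerate
compact interval strictly between these values on which $\Gamma\ge0$ or
$\Gamma\le0$. The sequence crosses it infinitely often in each direction, with
steps tending to zero. Cutting a late crossing into blocks and applying
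(\ref{block}) excludes one of the two directions. So $E_n$, and hence $H_n$,
has a limit $h$.

If $h=0$, then $S_n\to0$ and $\theta_n\to m$. If $h>0$, then (\ref{avg}) shows
that the empirical distribution of $(S_k,\xi_k)$ tends to the time average on
the orbit of energy $h$. On that orbit $y=m-\varphi(s)$ satisfies
$|\dot y|=\sqrt{2\kappa(h-V(y))}/q(y)$, which gives (\ref{law}). The limit is
supported in $J$, so the extension of $q$ plays no role.

When $h>0$, (\ref{block}) also forces $\Gamma(h)=0$, because the sum of
$\ell/n$ over consecutive blocks diverges. For $\chi=1$ this is impossible, as
$\Gamma<0$. For $\chi=0$, averaging the derivative of $s\xi$ gives
$\langle\xi^2\rangle_h=\kappa\langle s\varphi\rangle_h$. So $\Gamma(h)=0$ reads
$\langle s\varphi-2\kappa\varphi^2\rangle_h=0$, which is (\ref{balance}). That
identity is trivial when $h=0$. If $q>2\kappa$, its integrand is positive for
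$y\ne m$, so $h$ must vanish.

\emph{Step 4: exploitability.}
By (\ref{ustar}) and the definition of $H_n$,
$$
nv_n=H_n+n_0\big[u(p^*,c_{n_0})-u(p_{n_0},m)\big]
+\sum_{k=n_0}^{n-1}\big(L_k+\tfrac12e_{k+\chi}^2\big).
$$
The bracket is positive, so $nv_n$ is bounded away from zero. Eventually
$e_k=0$, and (\ref L) and (\ref{drift}) give
$$
nv_n=(1-\chi)\kappa\sum_{k=n_0}^{n-1}\frac{(\theta_k-m)^2}k+\text{constant}+o(1).
$$
This proves (i). It also proves (\ref{rate}), since the averages of
$(\theta_k-m)^2$ tend to $\int(y-m)^2dc_\infty$.
\end{proof}

\section{Dominated Limits}

We now show that the case $h>0$ occurs, and that the constant $2\kappa$ in
Theorem~\ref{main} cannot be lowered. For a pot-sized bet, $B=2A$, this
constant is $3$. In the examples player 2 begins at her undominated optimal
strategy, and FP moves her permanently away from it.

\begin{theorem}\label{sharp}
Let $0<w\le2\kappa$. For every large $n_0$ there is a start with $c_{n_0}$
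equal to the threshold $m$, with $\|p_{n_0}-p^*\|_\infty=O(1/n_0)$, and with
$n_0p_{n_0}\ge w$, for which simultaneous FP has $h>0$. If $w=2\kappa$, the
start can be chosen so that, for some $r>0$,
$$
c_\infty(y)=\frac12+\frac1\pi\arcsin\frac{y-m}r\qquad(|y-m|\le r).
$$
\end{theorem}

\begin{proof}
Choose a smooth odd function $\varphi$ with $\varphi(s)=s/w$ near $0$, with
$0<\varphi'\le1/w$, and with $\sup|\varphi|<\min(m-x_1,x_2-m)$. Fix
$s_0\in(0,1]$ and consider the recursion
\begin{equation}\label{model}
Q_{n+1}=Q_n-\varphi(S_n),\quad S_{n+1}=S_n+\kappa Q_n/n,\qquad
(Q_{n_0},S_{n_0})=(0,s_0).
\end{equation}
We first bound its solution, and then realize it as a run of FP.

Put $\sigma_n=\kappa Q_n/n$ and $\varphi_n=\varphi(S_n)$, define
$\Phi,\xi_n,E_n$ as before, and let
$$
\hat E_n=E_n-\tfrac12\sigma_n\varphi_n+\frac{\sigma_nS_n}{3\kappa}.
$$
While $E_n\le3\kappa+3$, both $\hat E_n-E_n$ and $\Delta E_n$ are
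$O(n^{-1/2})$, uniformly in $n_0$. As $\varphi$ is smooth, (\ref{kin}) and
(\ref{pot}) hold with error $O(n^{-3/2})$. Using the identity in (\ref{extra})
and $\Delta(\sigma_nS_n)=(\xi_n^2-\kappa S_n\varphi_n)/n+O(n^{-3/2})$, we get
$$
n\Delta\hat E_n=\kappa\varphi_n^2
-\frac13\Big(\frac{\xi_n^2}{2\kappa}+S_n\varphi_n\Big)+O(n^{-1/2})
\le\kappa-\frac{E_n}3+O(n^{-1/2}).
$$
For large $n_0$, therefore, $\hat E_n$ decreases whenever
$3\kappa+1\le E_n\le3\kappa+3$. Since $E_{n_0}\le1$, we have
$E_n\le3\kappa+3$ for all $n$. So $|S_n|\le s_1$ and $Q_n/n=O(n_0^{-1/2})$,
with $s_1$ independent of $n_0$.

Let $J=m-\varphi([-s_1,s_1])$. Set $q_{n_0}(m-\varphi(s))=1/\varphi'(s)$ for
$|s|\le s_1$, and $q_{n_0}=w$ on the rest of $I$. Set $q_{n_0}=n_0-t_1$ below
$x_1$ and $q_{n_0}=n_0-t_2$ above $x_2$, choosing $t_1,t_2\ge0$ so that
$G_{n_0}(m)=s_0$. As $g_{p^*}(m)=0$, this choice can be made independently of
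$n_0$. With $\nu_{n_0}=n_0[m]$ and $n_0$ large, we have a start of the required
kind. By induction, all thresholds lie in $J$, the checked interval is exactly
(\ref{box}) and contains $J$, and FP obeys (\ref{model}).

The state $(Q_n,S_n)$ is never $(0,0)$, since $Q=\varphi(S)$ and
$S=-\kappa Q/n$ together force $Q=S=0$. While $\varphi(S_n)=S_n/w$, direct
expansion shows that the positive definite form
$$
Z_n=\frac{\kappa Q_n^2}n+\frac{S_n^2}w+\frac{Q_nS_n}{2n}
$$
satisfies
\begin{equation}\label{Z}
Z_{n+1}=\Big[1+\Big(\frac\kappa w-\frac12\Big)\frac1n+O(n^{-3/2})\Big]Z_n .
\end{equation}
If $h=0$, then (\ref Z) holds for all large $n$ and $Z_n\to0$. This is
impossible when $w\le2\kappa$.

If $w=2\kappa$, the product of the factors in (\ref Z) converges. For small
$s_0$ the solution then stays in the region where $\varphi$ is linear. So
$q=w$ on the support of the limit, $V(y)=w(y-m)^2/2$ there, and (\ref{law}) is
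the arcsine density.
\end{proof}

From each of these starts, alternating FP finds the undominated equilibrium
with $v_n=\Theta(1/n)$, while simultaneous FP finds a dominated one with
$v_n=\Theta((\log n)/n)$.

\section{The Discrete Game}

We now take pot $2A=1$ and bet $B=1$, as in the experiments of \cite{S}. The
hands are drawn independently and uniformly from $\{1,\dots,N\}$, and equal
hands split the pot. Threshold $t$ means calling with the hands $j>t$. Up to a
positive factor, the gains from betting $i$ and from calling with $j$ are
$$
f_t(i)=\max\{2t-i-N+\tfrac12,\ 2i-1-N-t\},\qquad
g_p(j)=2\sum_{i<j}p(i)+\tfrac12p(j)-\sum_{i>j}p(i).
$$
Starts and FP are defined as before, with ties resolved by checking and by
folding. Player 2's best decision is an integer threshold $t_n$. The proof of
Lemma~\ref{soft} again gives $v_n\to0$, so all limit points are equilibria.

\begin{theorem}\label{drifts}
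If $N=9k+1$ with $k\ge1$, then $c_n$ does not converge, for any start and
either order of updates.
\end{theorem}

\begin{proof}
Let $p^*$ bet the hands $i\le k$ and $i\ge7k+2$. Then $g_{p^*}$ vanishes on
the middle hands $k+1,\dots,7k+1$, and is negative below them and positive
above. For a distribution $\nu$ on the thresholds $k,\dots,7k+1$ with mean
$5k+\zeta$, the convex function $f=\int f_t\,d\nu$ satisfies
\begin{align*}
f(k)&=2\zeta-\tfrac12,& f(k+1)&=2\zeta-\tfrac32+\tfrac32\nu\{k\},\\
f(7k+2)&=2-\zeta,& f(7k+1)&=-\zeta+\tfrac32\nu\{7k+1\}.
\end{align*}
So $p^*$ forms an equilibrium with the even mixture of $5k$ and $5k+1$.

Suppose $\nu_n/n\to\nu$. Then $(p^*,\nu)$ is an equilibrium. Hence $\nu$ is
supported as above, $f\le0$ on the middle hands, and
$\frac14\le\zeta\le\frac34$. The hands below $k$ and above $7k+1$ are
eventually always bet. If $d_n=p^*$ for all large $n$, then $t_n$ is
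eventually a constant integer, contrary to the value of the mean. So player 1
deviates from $p^*$ infinitely often.

If $\zeta>\frac14$, then $f(k)>0$, and late deviations consist of betting
middle hands. Each raises $G_n(7k+1)$ by at least $\frac12$. So
$\nu\{7k+1\}=0$ and $f(7k+1)<0$, and by convexity $f<0$ on $k+2,\dots,7k+1$.
Every late deviation thus consists of betting $k+1$ alone, and raises
$G_n(k+1)$ by $\frac12$. Eventually $t_n\le k$, which contradicts the mean.

If $\zeta=\frac14$, then $f(k+1)<0$, since $\nu\{k\}\ge\frac23$ would make the
mean at most $3k+\frac13$. By convexity $f<0$ on $k+1,\dots,7k$. Late
deviations can only check $k$ or bet $7k+1$, and each lowers $G_n(7k)$ by at
least $1$. Eventually $t_n\ge7k$, which again contradicts the mean.
\end{proof}

This covers the case $N=100$ used in \cite{S}. With two more hands the outcome
changes. The proof uses the growth of energy at switches, a mechanism familiar
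from FP in small matrix games \cite{ALW,LPSS}.

\begin{theorem}\label{flat}
If $N=9k+3$ with $k\ge1$, then simultaneous FP converges from every start,
with $v_n=\Theta(n^{-1/2})$. In the limit player 2 folds the hands $j\le k+1$,
calls with the hands $j\ge7k+3$, and calls with probability $(8k+1)/(24k+4)$
with every hand in between.
\end{theorem}

\begin{proof}
Let $p^*$ bet the hands $i\le k$ and $i\ge7k+3$, bet $k+1$ with probability
$\frac12$, and check the middle hands $k+2,\dots,7k+2$. Then $g_{p^*}$
vanishes exactly on the middle hands. Let $\bar t=5k+\frac74$. For
$k+1\le t\le7k+2$ we have $f_t(k+1)=2(t-\bar t)$. Against any distribution on
these thresholds with mean $\bar t$,
$$
f(k)=1,\qquad f(k+1)=0,\qquad f(7k+2)\le-\tfrac14,\qquad f(7k+3)=\tfrac14 .
$$
By convexity and complementary slackness, these distributions are exactly the
optimal mixtures of thresholds, and $p^*$ is player 1's only optimal strategy.
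So for large $n$ we have $k+1\le t_n\le7k+2$, and $d_n$ agrees with $p^*$
except at $k+1$.

Put $Y_n=F_n(k+1)$ and $S_n=G_n(k+2)$. The middle hands are no longer bet, so
on them $G_n-S_n$ is a fixed function. Hence $2(\bar t-t_n)=\varphi(S_n)$ for
a fixed nondecreasing step function $\varphi$ with $|\varphi|\ge\frac12$. When
$S_n$ is outside a bounded interval, $t_n$ is $k+1$ or $7k+2$. The process is
$$
\Delta Y_n=-\varphi(S_n),\qquad
\Delta S_n=\begin{cases}+1,&Y_n>0,\\-1,&Y_n\le0.\end{cases}
$$
On the translate of $\mathbb Z$ containing $S_n$, define $\Phi$ by
$\Phi(s+1)-\Phi(s)=\varphi(s)$. It grows linearly in both directions. Let
$$
E_n=\begin{cases}Y_n+\Phi(S_n),&Y_n>0,\\-Y_n+\Phi(S_n+1),&Y_n\le0.\end{cases}
$$
This is constant as long as $S$ moves in one direction, and every such run is
finite. If the direction changes at time $n$, then $\varphi(S_{n-1})$, and
hence $\varphi(S_n)$, has the sign of $S_n-S_{n-1}$. So $E$ increases by
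$2|Y_n|+|\varphi(S_n)|$, which lies between $\frac12$ and a constant.

At the $j$th change of direction $Y$ is bounded and $E=\Theta(j)$. Thus
$|S|=\Theta(j)$, with alternating signs. The $j$th run has length $\Theta(j)$,
and all but a bounded number of its thresholds are $k+1$ or $7k+2$. It follows
that $\nu_n/n$ tends to the distribution on these two thresholds with mean
$\bar t$. Its mass at $k+1$ is $(7k+2-\bar t)/(6k+1)=(8k+1)/(24k+4)$.

Finally, each late decision earns the value of the game against the opponent's
limiting strategy. So, up to a positive factor and an additive constant,
$nv_n$ equals
$$
\tfrac12|Y_n|+\sum_{j=k+2}^{7k+2}\big(G_n(j)_+-c_\infty(j)G_n(j)\big).
$$
This is of the same order as $|Y_n|+|S_n|$, and hence as $E_n=\Theta(\sqrt n)$.
\end{proof}

\section{Summary}

In von Neumann's continuous poker game, FP converges to a single equilibrium.
The caller's threshold oscillates about $m$, and averaging over a growing
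history damps the oscillation. With alternating updates nothing opposes the
damping, so the undominated equilibrium is selected without trembles.
Simultaneous updates add energy. When the two effects balance at a positive
amplitude, the limit is a dominated strategy of the form (\ref{law}), and the
variance of its threshold is the coefficient, up to the factor $\kappa$, of an
extra logarithm in the exploitability. In the discrete game, whether the
strategy drifts depends on the arithmetic of the deck.

Our description of the simultaneous limit involves the total counts $q$, which
depend on the early part of the run. We have no closed formula for them, and we
have not decided whether $h>0$ for the uniform start. For finite decks we have
not treated the other residues modulo $9$, or alternating updates when
$N\equiv3\pmod 9$.

\begin{thebibliography}{99}\small

\bibitem{ALLW} J. Abernethy, K. A. Lai, K. Y. Levy and J.-K. Wang. Faster rates
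for convex-concave games. \emph{COLT}, 2018.

\bibitem{ALW} J. Abernethy, K. A. Lai and A. Wibisono. Fast convergence of
fictitious play for diagonal payoff matrices. \emph{SODA}, 2021.

\bibitem{BGP} J. P. Bailey, G. Gidel and G. Piliouras. Finite regret and cycles
with fixed step-size via alternating gradient descent-ascent. \emph{COLT}, 2020.

\bibitem{B} G. W. Brown. Iterative solution of games by fictitious play. In
\emph{Activity Analysis of Production and Allocation}. Wiley, 1951.

\bibitem{D} J. M. Danskin. Fictitious play for continuous games revisited.
\emph{International Journal of Game Theory} 10, 1981.

\bibitem{H} C. Harris. On the rate of convergence of continuous-time fictitious
play. \emph{Games and Economic Behavior} 22, 1998.

\bibitem{HLS} J. Heinrich, M. Lanctot and D. Silver. Fictitious self-play in
extensive-form games. \emph{ICML}, 2015.

\bibitem{HS} J. Hofbauer and S. Sorin. Best response dynamics for continuous
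zero-sum games. \emph{Discrete and Continuous Dynamical Systems B} 6, 2006.

\bibitem{KTZ} T. Krityakierne, T. A. Thanatipanonda and D. Zeilberger. von
Neumann and Newman pokers with finite decks. arXiv:2407.16155, 2024.

\bibitem{LPSS} J. Lazarsfeld, G. Piliouras, R. Sim and S. Skoulakis. Optimism
without regularization: constant regret in zero-sum games. \emph{NeurIPS},
2025. arXiv:2506.16736.

\bibitem{L} L. Leal. Which Nash equilibrium? Solver-dependent selection on
zero-sum Nash polytopes. arXiv:2606.28308, 2026.

\bibitem{M} J. Moon. Zero-sum fictitious play cannot converge to a point.
arXiv:2604.07544, 2026.

\bibitem{NM} J. von Neumann and O. Morgenstern. \emph{Theory of Games and
Economic Behavior}. Princeton University Press, 1944.

\bibitem{R} J. Robinson. An iterative method of solving a game. \emph{Annals of
Mathematics} 54, 1951.

\bibitem{SVM} J. A. Sanders, F. Verhulst and J. Murdock. \emph{Averaging
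Methods in Nonlinear Dynamical Systems}, second edition. Springer, 2007.

\bibitem{S} T. P. Schulze. A generalized extensive-form fictitious play
algorithm. arXiv:2310.09658, 2023.

\bibitem{WTP} A. Wibisono, M. Tao and G. Piliouras. Alternating mirror descent
for constrained min-max games. \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
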